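# Beyond Invertible Steps: Sharp Bounds for On-Policy Distillation of Flow Policies at Any Step Size

Claude

*Autonomous unpublished manuscript*

## Abstract

On-policy distillation trains a flow policy to match a teacher's velocity along the student's own Euler path. Kim et al. [1] bound the KL divergence between the two action laws by $\sqrt{B\ell/(1-\rho)}$. Here $\ell$ is the training loss, $B$ is an assumed bound on the gap between two scores, and $\rho$, the step size times the Lipschitz constant, must be below one.

For velocities with bounded first and second derivatives, we remove both the score-gap assumption and the restriction on $\rho$. The rate is then governed by the exponent $\alpha$ at which the Jacobian of the teacher's sampler avoids singularity. Under two conditions without which it can be infinite, the KL divergence is $O(\sqrt\ell)$ for $\alpha>4$ and $O(\ell^{\alpha/(\alpha+4)}\log(1/\ell))$ for $\alpha\le4$. Both rates are optimal, including the logarithm. Without either condition, we obtain Hellinger and success-rate bounds with optimal exponents in the loss and the horizon. Finally, almost every affine perturbation of any teacher has $\alpha>4$ once four generated coordinates are left unexecuted, and four cannot be lowered.

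## 1 Introduction

A flow policy turns Gaussian noise into a chunk of robot actions in a small number $N$ of Euler steps. DelayOPSD [1] trains a delayed student of this kind against a teacher that sees a later observation. Its main theorem [1, Theorem 2] states that

$$\mathrm{KL}(\text{student}\,\|\,\text{teacher})\le\sqrt{B\ell/(1-\rho)},\qquad \rho=L/N<1, \tag{1}$$

where both velocities are $L$-Lipschitz. Over $M$ replanning steps, this yields a success gap of order $M^{1/2}\ell^{1/4}$.

Two hypotheses limit (1). The constant $B$ is an integrated relative Fisher information, so it is itself a divergence between the samplers being compared. The condition $\rho<1$ makes every Euler step invertible, and it fails for a perfectly trained policy with bounded actions. Indeed, the exact flow-matching velocity at denoising time $\tau$ is $(\hat a_\tau(x)-x)/(1-\tau)$, with a bounded denoiser $\hat a_\tau$. At the last step, its Lipschitz constant is at least $N$. Hence $\rho\ge1$ for every $N$.

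We compare the two samplers as maps from noise to executed actions, without passing through a continuous flow. These maps may fold. What matters is how often the teacher's map is close to singular. Our contributions are:

- **A KL bound at every step size.** Theorem 2 needs neither a score gap nor invertible steps. It retains the rate $\sqrt\ell$ when $\alpha>4$.
- **A success bound that requires only smoothness of the student.** Theorem 3 has three regimes, separated by $\alpha=4/3$ and $\alpha=4$.
- **Discarded actions regularize executed actions.** With $k$ unexecuted coordinates, a generic teacher has every order $\alpha<k+1$ (Theorem 4).
- **Matching lower bounds.** Theorems 5 and 6 show that the KL rates and the exponents of the success bound cannot be improved.

## 2 Related Work

**Divergence bounds for flows.** Su et al. [2] derive a square-root KL bound from an evolution identity of Albergo et al. [3], and (1) transfers this argument to invertible Euler steps. Huang, Huang and Lin [4] use Gagliardo–Nirenberg interpolation to bound total variation by the fourth root of the loss. We use a weighted form of this interpolation. For exact flows with $s$-Hölder divergence, Huang, Li and Huang [5] prove that the sharp KL exponent is $s/(1+s)$, $s\le1$. Our Theorem 5(i) adapts their kind of oscillating example. These arguments all concern invertible flows.

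**Images of Gaussian measures.** Localized integration by parts along the segment between two maps is a technique of Bally and Caramellino [6], and it is the starting point of our Lemma 2. The closest results for non-invertible maps are the total variation bounds of Kosov and Zhukova [7], which assume small-ball estimates for a Gram determinant (see Section 5.3). Lemma 3 follows the passage from translation estimates to non-concentration in [8]. Lemma 5 is a standard smoothed-analysis estimate in the manner of [9].

**Sequential decisions.** Hellinger chain inequalities are an established tool in imitation learning [10], and stopping the likelihood ratio is a classical device [11]. Theorem 1 is a variant that mixes Hellinger and total variation errors.

To our knowledge, none of these works determines the KL rate from the velocity loss when the sampler can fold.

## 3 Preliminaries

**Euler samplers.** A sampler generates $d$ coordinates, of which the first $m$ are executed. Let $\Pi:\mathbb R^d\to\mathbb R^m$ select them, and put $k=d-m$. In [1], $d=(H-K)d_a$ and $m=Rd_a$, for chunk length $H$, delay $K$, replanning interval $R$ and action dimension $d_a$. We allow any $1\le m\le d$. The choice $m=d$ gives the laws compared in (1).

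Fix the inputs of both policies. Let $h=1/N$, and let $v_S^n,v_T^n$ be the student's and teacher's velocities at step $n$. Define

$$X_S^0=\mathrm{id},\qquad X_S^{n+1}=X_S^n+h\,v_S^n(X_S^n),$$

and define $X_T^n$ likewise. With $\gamma$ the standard Gaussian measure, set

$$G=\Pi X_S^N,\quad F=\Pi X_T^N,\quad p=G_\#\gamma,\quad q=F_\#\gamma,$$

$$\ell=h\sum_{n<N}\mathbb E\,|(v_S^n-v_T^n)(X_S^n)|^2 .$$

Unless stated otherwise, $\mathbb E$ and $\|\cdot\|_r$ refer to $\gamma$. We write $|\cdot|$ for the Euclidean or Hilbert–Schmidt norm, and for the Lebesgue measure of a set. The weighted loss of [1] is within a fixed factor of $\ell$.

**Assumption 1 (Closed suffix, as in [1]).** At fixed inputs, both velocities depend only on the $d$ generated coordinates.

**Assumption 2 (Smoothness).** All velocities are $C^2$, with $\|\nabla v\|_{\rm op}\le L$ and $|\nabla^2v|\le L'$.

Both assumptions hold throughout. We impose no relation between $L$ and $N$. Put

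$$\Lambda=(1+hL)^N,\qquad \Gamma=\max(1,L')\Lambda^3 .$$

**Asynchronous execution.** We use the process of [1], recording only executed actions. At each of $M$ replanning steps, the history contains the inputs of both policies. Given the history at step $j$, fresh noise produces an executed window with law $p_j$ for the student and $q_j$ for the teacher. The initial law and all environment kernels are shared.

Let $P,Q$ be the two trajectory laws, $P_j,Q_j$ the laws of the history at step $j$, and $J,J^*$ the success probabilities. Then $|J^*-J|\le\mathrm{TV}(P,Q)$. After an episode ends, we set both velocities to zero.

**Divergences.** For finite measures and $r\in\{2,4\}$, let

$$D_r(\mu,\nu)=\int|d\mu^{1/r}-d\nu^{1/r}|^r .$$

Thus $D_2$ is the squared Hellinger distance. We use these standard facts.

- $D_r$ is the supremum of the corresponding sums over finite partitions, and it is at most the sum of the two masses.
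- $D_r(\mu+\mu',\nu+\nu')\le D_r(\mu,\nu)+D_r(\mu',\nu')$.
- If both measures have mass $a$, then $\mathrm{TV}:=\frac12\|\mu-\nu\|_1\le\sqrt{aD_2}$.
- For probability measures, $D_2\le\mathrm{KL}$.

## 4 Bounds at any step size

### 4.1 Conditioning of the teacher's sampler

For an $m\times d$ matrix $X$, let $s_m(X)=\min_{|e|=1}|X^\top e|$. Define

$$\sigma(x)=\min\{1,s_m(\nabla F(x))\}.$$

The teacher has **order $\alpha>0$**, with constant $\kappa$, if

$$\gamma(\sigma<t)\le\kappa t^\alpha\quad\text{for all }t>0 .$$

We define $\sigma_S$ and the order of the student in the same way from $G$.

**Small steps.** If $\rho<1$, then $\sigma,\sigma_S\ge(1-\rho)^N$. Both samplers have every order.

**Exact flow matching.** Let $N\ge2$, and let the actions be supported on a convex body with density bounded above and below there. The exact velocity has $\rho\ge1$, yet it has every order.

To see this, recall that $\nabla\hat a_\tau$ is $\tau/(1-\tau)^2$ times the posterior covariance. Each step before the last therefore has Jacobian at least $I/2$, and the last step is $\hat a_\tau$ itself. The posterior density at state $x$ is at most $C(1+|x|)^d$, so its covariance is at least $c(1+|x|)^{-2d}I$. Hence $\sigma(x)\ge c'(1+|x|)^{-2d}$. Assumption 2 holds because posterior moments are bounded.

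**Folds.** Let $m=1$ and $F(x)=x_1-3e^{-|x|^2}$, produced by a bounded velocity in the last step. This function has exactly two critical points, both nondegenerate, and $\nabla F\to e_1$ at infinity. Thus $\gamma(\sigma<t)\asymp t^{k+1}$ for small $t$. This persists when small affine terms are added to the velocities.

### 4.2 Theoretical analysis

**Physical time.** Rare large errors add up linearly over an episode, whereas frequent small errors add up in squares. The first theorem treats the two separately.

**Theorem 1.** *Split the kernels as $p_j=p_j'+p_j''$ and $q_j=q_j'+q_j''$, with nonnegative parts and with $p_j',q_j'$ of equal mass. Put $b_j=\mathrm{TV}(p_j'',q_j'')$, $g_j=D_2(p_j',q_j')$ and $\mu_j=P_j\wedge Q_j$. Then*

$$\mathrm{TV}(P,Q)\le4\sum_j\int b_j\,d\mu_j+\Big(8\sum_j\int g_j\,d\mu_j\Big)^{1/2}.$$

Since $\mu_j$ lies below both history laws, we can average the loss over the student's rollouts and the conditioning over the teacher's.

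**Denoising time.** Our main result replaces (1).

**Theorem 2.** *(a) There is a universal constant $C$ such that, for every $t\in(0,1]$,*

$$D_2(p,q)\le2\gamma(\sigma<2t)+C\Gamma\sqrt{\ell\;\mathbb E[\sigma^{-4};\sigma>t]}. \tag{2}$$

*In particular, for a teacher of order $\alpha$, $D_2\lesssim\sqrt\ell$ if $\alpha>4$, and $D_2\lesssim\ell^{\alpha/(\alpha+4)}$ if $\alpha<4$.*

*(b) Let the teacher have order $\alpha$, and suppose that*

- *(C1) the student has some positive order;*
- *(C2) $q$ has a density with $q(y)\ge c_0e^{-|y|^2/c_0}$ for some $c_0>0$.*

*Then, for $\ell\le1/2$,*

$$\mathrm{KL}(p\|q)\lesssim\begin{cases}\sqrt\ell,&\alpha>4,\\ \ell^{\alpha/(\alpha+4)}\log(1/\ell),&\alpha\le4.\end{cases} \tag{3}$$

*The constant depends on the student only through $L$, $L'$, its order and its order constant.*

Both conditions are automatic when $\rho<1$. Condition (C2) also holds at every step size if the teacher's velocity is bounded (Lemma 4). Condition (C1) is generic by Theorem 4.

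**From the bounds to success.** Let $\ell_j$ and $\sigma_j$ be the loss and conditioning at step $j$, and put

$$\bar\ell=\frac1M\sum_j\mathbb E_{P_j}\ell_j,\qquad \beta(t)=\frac1M\sum_j\mathbb E_{Q_j}\gamma(\sigma_j<t).$$

**Theorem 3.** *If $\beta(t)\le\kappa t^\alpha$ for all $t>0$ and $\bar\ell\le1/2$, then*

$$|J^*-J|\le\mathrm{TV}(P,Q)\le C(\alpha,\kappa,\Gamma)\begin{cases}M\bar\ell^{\,\alpha/(\alpha+4)},&\alpha<4/3,\\ M^{1/4+1/\alpha}\bar\ell^{\,1/4},&4/3<\alpha<4,\\ M^{1/2}\bar\ell^{\,1/4},&\alpha>4.\end{cases}$$

*At $\alpha=4/3$ and $\alpha=4$, the bound holds with the additional factors $\log(1/\bar\ell)$ and $\log^{1/4}(eM)$, respectively.*

Neither (C1) nor (C2) is needed. The student's action law may even be singular.

**The role of the discarded actions.** A wide Jacobian is less likely to be nearly singular than a square one.

**Theorem 4.** *Let $\nu$ be a probability measure on the teacher's observations, and suppose that $v_T^n(0)$ is bounded uniformly in the observation. Replace $v_T^n(x)$ by $v_T^n(x)+W_nx+w_n$. For Lebesgue-almost every $(W_n,w_n)_{n<N}$,*

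$$\int\mathbb E\,\sigma^{-\alpha}\,d\nu<\infty\qquad\text{for all }0<\alpha<k+1 .$$

*The same statement holds for the student.*

By Markov's inequality, at a fixed observation almost every such teacher has every order below $k+1$. The hypothesis of Theorem 3 follows as well if the observation kernel has bounded density with respect to some $\nu$. This includes every finite observation set.

The resulting rates are below. The signs $\pm$ denote an arbitrarily small change of exponent, and the KL row assumes (C1) and (C2).

| Discarded coordinates $k$ | 0 | 1 | 2 | 3 | $\ge4$ |
|---|---|---|---|---|---|
| KL | $\ell^{1/5-}$ | $\ell^{1/3-}$ | $\ell^{3/7-}$ | $\ell^{1/2-}$ | $\ell^{1/2}$ |
| Success gap | $M\bar\ell^{1/5-}$ | $M^{3/4+}\bar\ell^{1/4}$ | $M^{7/12+}\bar\ell^{1/4}$ | $M^{1/2+}\bar\ell^{1/4}$ | $M^{1/2}\bar\ell^{1/4}$ |

The LIBERO schedule of [1] has $k\ge30d_a$. The benefit requires discarded tokens to influence executed ones. Under a causal mask, the executed window depends on only $m$ noise coordinates, which is the case $k=0$.

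## 5 Lower bounds

### 5.1 Sharpness

The chunk-level lower bounds hold for each individual teacher.

**Theorem 5.** *Fix a teacher. There are constants $L,L'$, depending on it, such that the following statements hold for the class of students satisfying Assumption 2.*

*(i) For every small $\ell$, some student with loss at most $\ell$ has $\sigma_S\ge\sigma/2$ and $\mathrm{KL}\ge D_2\ge c\sqrt\ell$.*

*For (ii) and (iii), let $0<\alpha\le4$ and suppose that $h\sup\|\nabla v_T^n\|_{\rm op}<1$ for $n<N-1$. The last step is unrestricted.*

*(ii) If $D_2\le C\ell^{\alpha/(\alpha+4)}$ for all students, then the teacher has order $\alpha$.*

*(iii) Suppose that $\gamma(\sigma<t)\asymp t^\alpha$ for small $t$. For every small $\ell$, some student with loss at most $\ell$ satisfies (C1), with order and constant independent of $\ell$, and has*

$$D_2\ge c\,\ell^{\alpha/(\alpha+4)},\qquad \mathrm{KL}\ge c\,\ell^{\alpha/(\alpha+4)}\log(1/\ell).$$

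Both lines of (3) are therefore sharp. Applying (iii) to the folds of Section 4.1 shows that, for each $k\le3$, the bound $\mathrm{KL}\lesssim\sqrt\ell$ fails on an open set of affine perturbations. So four discarded coordinates is the exact threshold.

**Theorem 6.** *For each $\alpha>0$, there are a teacher and an observation process with $\beta(t)\le\kappa t^\alpha$, and constants $L,L',c$, with the following property. For every $M$ and every $\ell\le1/2$, some student with $\bar\ell\le\ell$ and some success criterion give*

$$J^*-J\ge c\min\Big\{1,\ \max\big(M\ell^{\alpha/(\alpha+4)},\,M^{1/4+1/\alpha}\ell^{1/4},\,M^{1/2}\ell^{1/4}\big)\Big\}.$$

*For $m=1$ and $\alpha=k+1$, this holds for an open set of affine perturbations of a teacher that ignores its observation.*

This matches all three lines of Theorem 3.

### 5.2 What each assumption contributes

**Second derivatives.** A Lipschitz bound alone is not enough, as [5] also observes. In the proof of Theorem 5(i), replace the amplitude $\omega^{-2}$ by $(2\omega)^{-1}$. The loss still tends to zero, but total variation does not.

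**Condition (C1).** Take $d=N=1$ and $v_T(x)=-\sin x$. This teacher has $\rho=1$, has order $1/2$ and satisfies (C2). The students constructed for Theorem 5(ii) have arbitrarily small loss and infinite KL.

**Condition (C2).** Take $F(x)=\sqrt{1+|x|^2}$ and $G=F-a$ with $a>0$. Both samplers have order $d$. The KL is infinite because $p$ has mass outside the support of $q$.

### 5.3 Comparison with prior bounds

When $\rho<1$, Theorems 2 and 3 give the rates of [1] with a second-derivative bound in place of $B$. A score-gap bound need not imply a second-derivative bound, so (1) is not formally a corollary. When $\rho\ge1$, (1) gives no conclusion, whereas Theorems 2–6 determine the rates.

For a scalar output, and with both samplers of order $\alpha$, Theorem 5.1 of [7] bounds total variation by $\ell^\theta$ for $\theta<\min\{\alpha/(2\alpha+4),1/4\}$. Theorem 3 with $M=1$ gives the optimal exponent $\min\{\alpha/(\alpha+4),1/4\}$, up to a logarithm at $\alpha=4/3$, and needs no order for the student. At an ordinary fold, the exponent rises from below $1/6$ to $1/5$. In exchange, [7] needs only Sobolev smoothness and closeness in a transport distance.

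## 6 Conclusion

The on-policy velocity loss controls a smooth flow policy even when its Euler steps fold. The conditioning of the teacher's sampler sets the rate. Generically, four unexecuted coordinates restore the square-root KL bound at every step size.

## Appendix A. Theoretical analyses

### A.1 Proof of Theorem 1

Put $\tilde p_j=p_j'+p_j''\wedge q_j''$ and $\tilde q_j=q_j'+p_j''\wedge q_j''$. These kernels lie below $p_j$ and $q_j$, have mass $1-b_j$, and satisfy $D_2(\tilde p_j,\tilde q_j)\le g_j$.

In this proof, expectations refer to the process driven by $(p_j+q_j)/2$. Let $U_j$ and $V_j$ be the products of the first $j$ densities of $\tilde p_i$ and $\tilde q_i$ with respect to these kernels, with $U_0=V_0=1$. Let $j_*$ be the first index at which $0<V_j/4\le U_j\le4V_j$ fails, and put $j_*=\infty$ if there is none. Write $U,V$ for the values at $j_*\wedge M$.

Conditioning on the history at step $j$ gives

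$$\mathbb E_jV_j=(1-b_j)V_{j-1},$$

$$\mathbb E_j(\sqrt{U_j}-\sqrt{V_j})^2=(1-b_j)(\sqrt{U_{j-1}}-\sqrt{V_{j-1}})^2+\sqrt{U_{j-1}V_{j-1}}\,D_2(\tilde p_j,\tilde q_j).$$

On $\{j_*\ge j\}$, the numbers $U_{j-1},V_{j-1}$ are within a factor of four, and their minimum is at most the density of $\mu_j$. Summing up to the stopping time yields

$$1-\mathbb EV\le4\sum_j\int b_j\,d\mu_j,\qquad \mathbb E(\sqrt U-\sqrt V)^2\le2\sum_j\int g_j\,d\mu_j .$$

We also have the pointwise bound

$$V-\mathbf 1_{j_*=\infty}\min(U,V)\le2\sqrt V\,|\sqrt U-\sqrt V| .$$

For $j_*=\infty$, this follows by factoring $(V-U)_+$. Otherwise it follows from $|\sqrt U-\sqrt V|\ge\sqrt V/2$.

Finally, $1-\mathrm{TV}(P,Q)\ge\mathbb E[\mathbf 1_{j_*=\infty}\min(U,V)]$. Cauchy–Schwarz and $\mathbb EV\le1$ finish the proof. ∎

### A.2 Proof of Theorem 2

**Idea of the proof.** We join $F$ to $G$ by a segment. Where the teacher is well conditioned, motion along this segment can be rewritten as motion of the noise, whose cost is computed by Gaussian integration by parts. A second integration by parts bounds the Jacobian error by the loss. The estimate for $D_2$ handles moderate likelihood ratios, and the estimate for $D_4$ shows that large ratios are rare.

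For a bounded Lipschitz vector field $w$, put $\delta w=x\cdot w-\operatorname{div}w$. We use the duality $\mathbb E[\nabla\varphi\cdot w]=\mathbb E[\varphi\,\delta w]$ and Meyer's inequality [12, Proposition 1.5.4]:

$$\|\delta w\|_r\le C(\|w\|_r+\|\nabla w\|_r),\qquad r\in\{2,4\}, \tag{4}$$

where $C$ does not depend on the dimension.

**Lemma 1 (Euler chains as smooth maps).** *The maps $F,G$ are $\Lambda$-Lipschitz, their second derivatives are bounded by $L'\Lambda^2$, and $\|G-F\|_2\le\Lambda\sqrt\ell$.*

*Proof.* For either chain, $\|\nabla X^n\|_{\rm op}\le(1+hL)^n$ and

$$|\nabla^2X^{n+1}|\le(1+hL)|\nabla^2X^n|+hL'(1+hL)^{2n}.$$

Moreover,

$$|X_S^{n+1}-X_T^{n+1}|\le(1+hL)|X_S^n-X_T^n|+h|(v_S^n-v_T^n)(X_S^n)|.$$

Sum both recursions, and apply Cauchy–Schwarz to the second. ∎

Call $\psi:[0,1]\to[0,1]$ a *weight* if it is Lipschitz, vanishes near zero, and satisfies $|\psi'(u)|\le4/u$ almost everywhere.

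**Lemma 2 (Localized comparison).** *Let $F,G:\mathbb R^d\to\mathbb R^m$ be $C^2$, with second derivatives bounded by $A\ge1$. Put $\varepsilon=A\|G-F\|_2$. For a weight $\psi$, let*

$$D_r^\psi=D_r\big(G_\#(\psi(\sigma)^r\gamma),\,F_\#(\psi(\sigma)^r\gamma)\big).$$

*Then, with a universal constant $C$,*

$$D_2^\psi\le C\varepsilon\,\mathbb E[\sigma^{-4};\psi(\sigma)>0]^{1/2}.$$

*If $\psi=0$ on $[0,t]$, then also $D_4^\psi\le C\varepsilon^2/t^4$.*

*Proof.* Put $s=\sigma/A$ and divide both maps by $A$, which leaves $D_r^\psi$ unchanged. Their second derivatives are now bounded by one. The function $s$ is 1-Lipschitz, and $s\le\min\{1,s_m(\nabla F)\}$. Viewed as a function of $x$, the weight satisfies $|\nabla\psi|\le4/s$. Let $\Omega=\{\psi>0\}$ and $\Delta=G-F$. In this scaling, $\varepsilon=A^2\|\Delta\|_2$.

*Step 1: a cutoff.* On $\{s>0\}$, define

$$y=\frac{|\nabla\Delta|}s,\qquad z=\frac{|\Delta|}{s^2},\qquad \chi=\psi\,\min\{1,(2-4y-4z)_+\},$$

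and set $\chi=0$ elsewhere. Almost everywhere, $|\nabla(y+z)|\le(2+2y+2z)/s$. Hence $|\nabla\chi|\le16\,\mathbf 1_{\chi>0}/s$.

For $\lambda\in[0,1]$, let $F_\lambda=F+\lambda\Delta$ and $\mathsf J=\nabla F_\lambda$. On the support of $\chi$ we have $y+z\le1/2$, so $s_m(\mathsf J)\ge s/2$. There, put

$$\mathsf J^+=\mathsf J^\top(\mathsf J\mathsf J^\top)^{-1},\qquad u=\mathsf J^+\Delta,$$

so that $\mathsf Ju=\Delta$. The identity

$$\partial_i\mathsf J^+=-\mathsf J^+(\partial_i\mathsf J)\mathsf J^++(I-\mathsf J^+\mathsf J)(\partial_i\mathsf J)^\top(\mathsf J\mathsf J^\top)^{-1}$$

gives $\|\partial_i\mathsf J^+\|_{\rm op}\le8|\partial_i\mathsf J|/s^2$. Therefore

$$|u|\le2sz,\qquad|\nabla u|\le2y+8z .$$

The field $\chi u$, extended by zero, is bounded and Lipschitz. By (4), the function $\Theta_\lambda=\delta(\chi u)-(r-1)\nabla\chi\cdot u$ satisfies

$$\|\Theta_\lambda\|_r\le C\|\chi y+\mathbf 1_{\chi>0}z\|_r. \tag{5}$$

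*Step 2: motion along the segment.* Since $\delta(\chi^ru)=\chi^{r-1}\Theta_\lambda$, every $\varphi\in C_c^\infty(\mathbb R^m)$ satisfies

$$\frac d{d\lambda}\mathbb E[\varphi(F_\lambda)\chi^r]=\mathbb E[\nabla(\varphi\circ F_\lambda)\cdot\chi^ru]=\mathbb E[\varphi(F_\lambda)\chi^{r-1}\Theta_\lambda].$$

After integration in $\lambda$, this is an identity of finite signed measures. It thus holds for indicators of Borel sets $E$.

It follows that $a_E(\lambda)=\mathbb E[\mathbf 1_E(F_\lambda)\chi^r]$ is absolutely continuous. By Hölder's inequality, $|a_E'|\le a_E^{1-1/r}\|\mathbf 1_E(F_\lambda)\Theta_\lambda\|_r$. Integrate the derivative of $(a_E+\eta)^{1/r}$, let $\eta\downarrow0$, and apply Jensen's inequality:

$$|a_E(1)^{1/r}-a_E(0)^{1/r}|^r\le\int_0^1\mathbb E[\mathbf 1_E(F_\lambda)|\Theta_\lambda|^r]\,d\lambda .$$

Summing over finite partitions bounds $D_r(G_\#(\chi^r\gamma),F_\#(\chi^r\gamma))$ by $\sup_\lambda\|\Theta_\lambda\|_r^r$.

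The remaining measure $(\psi^r-\chi^r)\gamma$ has mass at most $\mathbb E[\psi^r;y+z>1/4]$. Put $Y=y/\sqrt{1+y^2}$. Subadditivity and (5) give

$$D_r^\psi\le C\,\mathbb E(\psi Y)^r+C\,\mathbb E[\min(z,1)^r;\Omega]. \tag{6}$$

*Step 3: the Jacobian error.* Consider the bounded Lipschitz matrix field

$$V=\psi^r\,\frac{|\nabla\Delta|^{r-2}\,\nabla\Delta}{(s^2+|\nabla\Delta|^2)^{r/2}} .$$

It satisfies $\langle\nabla\Delta,V\rangle=(\psi Y)^r$. The fraction has norm at most $Y^{r-1}/s$, and its derivative in the pair $(\nabla\Delta,s)$ has operator norm at most $CY^{r-2}/s^2$. Since $|\nabla^2\Delta|\le2$, $|\nabla s|\le1$ and $s\le1$,

$$|V|+|\nabla V|\le C\,\mathbf 1_\Omega(\psi Y)^{r-2}s^{-2}.$$

Integrate by parts in each row of $V$, and use (4) with exponent two:

$$\mathbb E(\psi Y)^r=\sum_i\mathbb E[\Delta_i\,\delta V_i]\le C\|\Delta\|_2\,\big\|\mathbf 1_\Omega(\psi Y)^{r-2}s^{-2}\big\|_2. \tag{7}$$

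For $r=2$, use (7) and $\min(z,1)^2\le z$. Both terms of (6) are at most $C\|\Delta\|_2\|\mathbf 1_\Omega s^{-2}\|_2$, which is the first claim.

For $r=4$, we have $s\ge t/A$ on $\Omega$. Then (7) gives

$$\mathbb E(\psi Y)^4\le C\varepsilon t^{-2}\big(\mathbb E(\psi Y)^4\big)^{1/2}.$$

Also $\mathbb E[\min(z,1)^4;\Omega]\le\mathbb E[z^2;\Omega]\le\varepsilon^2/t^4$. This proves the second claim. ∎

Let $\phi$ equal $0$ on $[0,1]$ and $\pi/2$ on $[2,\infty)$, and be linear in between. The weight

$$\psi_t(u)=\sin\phi(u/t)$$

vanishes for $u\le t$ and equals one for $u\ge2t$. The mass it omits is at most $\gamma(\sigma<2t)$. Lemma 2 therefore gives

$$D_2(p,q)\le2\gamma(\sigma<2t)+C\varepsilon\,\mathbb E[\sigma^{-4};\sigma>t]^{1/2}, \tag{8}$$

$$D_4(p,q)\le2\gamma(\sigma<2t)+C\varepsilon^2t^{-4}. \tag{9}$$

**Lemma 3 (Small sets).** *If a sampler has a positive order, its law $p$ satisfies $p(E)\le C|E|^{c_1}$ for all Borel sets $E$. The constants $C,c_1>0$ depend only on $m$, $A$, the order and its constant.*

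*Proof.* Let the order be $\alpha'$. Apply (8) to the sampler and its translate by $a$, where $|a|\le1$, with $t=|a|^{1/(\alpha'+2)}$. The total variation between $p$ and its translate is at most $C|a|^\theta$, where $\theta=\alpha'/(2\alpha'+4)$.

Averaging $a$ over a ball of radius $r\le1$ gives $p(E)\le C|E|r^{-m}+Cr^\theta$. For $0<|E|\le1$, take $r=|E|^{1/(m+\theta)}$. For $|E|=0$, let $r\downarrow0$. ∎

**Lemma 4 (Gaussian lower bound).** *Condition (C2) holds if $\rho<1$. It also holds if $F$ is a linear map of rank $m$ plus a bounded map.*

*Proof.* In the first case, $X_T^N$ is a bi-Lipschitz bijection. Change variables and integrate out the discarded coordinates.

In the second case, decompose $x=(u,z)$ orthogonally, with $z$ in the kernel of the linear part. For each $z$ and $y$, Brouwer's theorem gives a solution of $F(u,z)=y$ with $|u|\le C(1+|y|)$. The map $F(\cdot,z)$ expands volume by at most $\Lambda^m$. Hence $q(E)\ge ce^{-Cr^2}|E|$ for every Borel subset $E$ of the ball of radius $r$. ∎

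The second case covers bounded velocities and almost all their affine perturbations.

*Proof of Theorem 2.* By Lemma 1, we may take $A=\max(1,L')\Lambda^2$, so that $\varepsilon\le\Gamma\sqrt\ell$. Thus (8) gives (2). Furthermore,

$$\mathbb E[\sigma^{-4};\sigma>t]\le1+4\int_t^1\gamma(\sigma<u)u^{-5}\,du. \tag{10}$$

For order $\alpha$, this is $O(1)$, $O(\log(e/t))$ or $O(t^{\alpha-4})$ according as $\alpha>4$, $\alpha=4$ or $\alpha<4$. We may assume $0<\ell\le1/2$. Taking $t=\ell^{1/(\alpha+4)}$ proves (a), and gives $D_2\lesssim\sqrt{\ell\log(1/\ell)}$ at $\alpha=4$.

For (b), put $\eta=\ell^{\alpha/(\alpha+4)}$. The same choice of $t$ in (9) gives $D_4\lesssim\eta$. Both laws have densities by Lemma 3. Where $p>16q$, we have $|p^{1/4}-q^{1/4}|^4\ge p/16$. Hence

$$p(\{p>16q\})\lesssim\eta. \tag{11}$$

Next, $\log(p/q)>u$ implies $p>e^{u/2}$ or $q<e^{-u/2}$. The first set has Lebesgue measure at most $e^{-u/2}$, so Lemma 3 applies to it. On the second, (C2) gives $|y|^2\ge cu-C$. Lemma 1 gives $|G(x)|\le C+\Lambda|x|$, so $p$ has Gaussian tails. Therefore

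$$p(\{\log(p/q)>u\})\le Ce^{-cu},\qquad u\ge0. \tag{12}$$

Write $\mathrm{KL}=\int(p\log(p/q)-p+q)$. On $\{p\le16q\}$, the integrand is at most $C(\sqrt p-\sqrt q)^2$. On the complement it is at most $p\log(p/q)$. By (11) and (12),

$$\mathrm{KL}\lesssim D_2+\int_0^\infty\min(\eta,e^{-cu})\,du\lesssim D_2+\eta\log(e/\eta).$$

For $\alpha>4$, the last term is $O(\sqrt\ell)$. This proves both lines of (3). ∎

### A.3 Proof of Theorem 3

Fix $t_0\in(0,1]$ and an integer $I\ge0$, and put $t_i=2^{-i}t_0$. The function

$$\zeta_i(u)=\sin\phi(2u/t_i)\cos\phi(u/t_i)$$

is a weight that vanishes outside $(t_i/2,2t_i)$. It satisfies $\zeta_i^2=\psi_{t_{i+1}}^2-\psi_{t_i}^2$. Thus

$$1=\psi_{t_0}^2+\sum_{i<I}\zeta_i^2+(1-\psi_{t_I}^2).$$

In Theorem 1, let $p_j',q_j'$ be the images of $\psi_{t_0}(\sigma_j)^2\gamma$. Lemma 2 gives

$$g_j\lesssim\sqrt{\ell_j\,\mathbb E[\sigma_j^{-4};\sigma_j>t_0]}.$$

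Apply Lemma 2 and $\mathrm{TV}\le\sqrt{aD_2}$ to each $\zeta_i$, and bound the last piece by its mass:

$$b_j\lesssim\gamma(\sigma_j<2t_I)+\ell_j^{1/4}\sum_{i<I}\frac{\gamma(\sigma_j<2t_i)^{3/4}}{t_i}.$$

Now use Hölder's inequality in $\sum_j\int\cdot\,d\mu_j$. Bound $\mu_j$ by $P_j$ in the factor containing the loss, and by $Q_j$ in the other factor. With $Z(t)=M^{-1}\sum_j\mathbb E_{Q_j}\mathbb E[\sigma_j^{-4};\sigma_j>t]$, we obtain

$$\mathrm{TV}(P,Q)\lesssim Mt_I^\alpha+M\bar\ell^{1/4}\sum_{i<I}t_i^{3\alpha/4-1}+M^{1/2}\big(\bar\ell\,Z(t_0)\big)^{1/4}.$$

Inequality (10) bounds $Z$, with $\beta(u)$ in place of $\gamma(\sigma<u)$. Also $Z(1)=0$. If $\bar\ell=0$, then $P=Q$. Otherwise, choose the parameters as follows.

- For $\alpha>4$, take $I=0$ and let $t_0\downarrow0$.
- For $4/3<\alpha\le4$, take $t_0=M^{-1/\alpha}$ and let $I\to\infty$. Both surviving terms are $O(M^{1/4+1/\alpha}\bar\ell^{1/4})$, with a factor $\log^{1/4}(eM)$ at $\alpha=4$.
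- For $\alpha\le4/3$, take $t_0=1$ and $t_I\asymp\bar\ell^{1/(\alpha+4)}$. Both surviving terms are $O(M\bar\ell^{\alpha/(\alpha+4)})$, with a factor $\log(1/\bar\ell)$ at $\alpha=4/3$. ∎

### A.4 Proof of Theorem 4

**Lemma 5 (Shifted Gaussian matrices).** *Let $Z$ be a standard Gaussian $m\times d$ matrix. For every fixed matrix $X$, every $\eta>0$ and every $0<\alpha<k+1$,*

$$\mathbb E_Z\,s_m(X+\eta Z)^{-\alpha}\le C(\alpha,d)\,\eta^{-\alpha}.$$

*Proof.* Let $r_i$ be the distance from row $i$ of $X+\eta Z$ to the span of the other rows. The inverse Gram matrix has diagonal entries $r_i^{-2}$, so $s_m^{-2}\le\sum_ir_i^{-2}$.

Given the other rows, $r_i$ is the norm of a shifted Gaussian vector in $\mathbb R^{k+1}$ with covariance $\eta^2I$. Hence $\Pr(r_i\le u)\le C(u/\eta)^{k+1}$, which gives the moment bound. ∎

*Proof of Theorem 4.* Give all entries of $(W_n,w_n)$ independent standard Gaussian laws. This measure has the same null sets as Lebesgue measure. Fix the observation and the initial noise $x_0$, and let $x_n$ be the perturbed Euler path.

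The path depends on the matrices $W_n$, so we first separate out this dependence. Put

$$y_n=W_nx_n+w_n,\qquad \Sigma_n=I-\frac{x_nx_n^\top}{1+|x_n|^2}\succeq\frac I{1+|x_n|^2}.$$

Gaussian regression, conditional on the earlier steps, gives

$$W_n=\frac{y_nx_n^\top}{1+|x_n|^2}+Z_n\Sigma_n^{1/2}.$$

Here $Z_n$ and $\xi_n=y_n/\sqrt{1+|x_n|^2}$ are standard Gaussian, independent of each other and of the earlier steps. The whole path is a function of $(\xi_n)$.

Conditional on $(\xi_n)$, the step Jacobians are thus $\mathsf J_n=A_n+hZ_n\Sigma_n^{1/2}$, with $A_n,\Sigma_n$ fixed and the $Z_n$ independent standard Gaussian matrices.

Let $U_N=\Pi$ and $U_n=U_{n+1}\mathsf J_n$, so that $U_0=\nabla F(x_0)$. If $U_{n+1}$ has rank $m$, write it as $(U_{n+1}U_{n+1}^\top)^{1/2}O$, where $O$ has orthonormal rows. Then

$$s_m(U_n)\ge\frac{s_m(U_{n+1})\;s_m(OA_n\Sigma_n^{-1/2}+hOZ_n)}{\sqrt{1+|x_n|^2}} .$$

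Given $(\xi_i)$ and $(Z_i)_{i>n}$, the matrix $OZ_n$ is standard Gaussian. By backward induction, all $U_n$ have rank $m$ almost surely. Applying Lemma 5 at each step gives

$$\mathbb E\big[s_m(U_0)^{-\alpha}\mid(\xi_n)\big]\le\prod_{n<N}Ch^{-\alpha}(1+|x_n|^2)^{\alpha/2}.$$

Finally, $|x_{n+1}|\le(1+hL+h|W_n|)|x_n|+C+h|w_n|$. The product is therefore integrable over $x_0$, the observation and the parameters. Fubini's theorem, along a sequence $\alpha\uparrow k+1$, proves the claim. ∎

### A.5 Proof of Theorem 5

All students below differ from the teacher only in the last step, so their loss is $N\|G-F\|_2^2$. We realize them in two ways.

First, let $f(y)=\Pi(y+hv_T^{N-1}(y))$. Adding $N\Pi^\top g\circ f$ to the last velocity gives $G=F+g(F)$.

Second, under the hypothesis of (ii) and (iii), $X_T^{N-1}$ is a diffeomorphism whose inverse has bounded first and second derivatives. Adding $N\Pi^\top\Delta\circ(X_T^{N-1})^{-1}$ gives $G=F+\Delta$.

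In both cases, uniform bounds on the first two derivatives of $g$ or $\Delta$ give Assumption 2 with uniform constants.

**Part (i).** Take $g(y)=\omega^{-2}\sin(\omega y_1+\vartheta)e_1$ with $\omega\ge2$. Then $\sigma_S\ge\sigma/2$, and the loss is at most $N\omega^{-4}$.

Test both laws against $\cos(\omega y_1+\vartheta)$, and average over $\vartheta\in[0,2\pi]$. Under $q$ the result is zero. Under $p$ it is

$$\frac1{2\pi}\int_0^{2\pi}\cos(u+\omega^{-1}\sin u)\,du=-\frac1{2\omega}+O(\omega^{-2}).$$

For large $\omega$, some $\vartheta$ thus gives $D_2\ge\mathrm{TV}^2\ge c\omega^{-2}$. Take $\omega=(N/\ell)^{1/4}$.

**Part (ii).** For small $t$, choose a maximal $4t$-separated set of points $x_i$ in $\{\sigma<t,\ |x|\le1/t\}$. Choose unit vectors $e_i$ with $|\nabla F(x_i)^\top e_i|<t$. Let $\varphi$ be a smooth function equal to one on the unit ball and supported in the open ball of radius two. For numbers $c_i\in[0,t^2]$, set

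$$\Delta(x)=-\sum_i\varphi\Big(\frac{x-x_i}t\Big)\big[e_i\cdot(F(x)-F(x_i))-c_i\big]e_i .$$

The summands have disjoint supports. On each support, the bracket is $O(t^2)$, its gradient is $O(t)$ and its Hessian is $O(1)$. The same bounds hold for $\Delta$.

Let $\mathcal B_i$ be the closed ball of radius $t$ about $x_i$, and put $a_t=\gamma(\bigcup_i\mathcal B_i)$. Since $|x_i|\le1/t$, the Gaussian density varies by a bounded factor within distance $4t$ of $x_i$. Hence

$$\|\Delta\|_2^2\le Ct^4a_t,\qquad\gamma(\sigma<t)\le Ca_t+\gamma(|x|>1/t). \tag{13}$$

The map $F+\Delta$ sends $\mathcal B_i$ into the hyperplane $\{y:e_i\cdot y=e_i\cdot F(x_i)+c_i\}$. All but countably many choices of $c_i$ make this hyperplane $q$-null. For such choices $D_2\ge a_t$, and the KL is infinite if $a_t>0$.

The assumed bound gives $a_t\le C(t^4a_t)^{\alpha/(\alpha+4)}$, so $a_t\le Ct^\alpha$. Now (13) shows that the teacher has order $\alpha$.

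**Part (iii).** On the support of $\Delta$ and on the balls $\mathcal B_i$, we have $\sigma<Ct$. Together with (13), this gives $a_t\asymp t^\alpha$. We now perturb the preceding student so that it satisfies (C1).

Let $c_1$ be the exponent of Lemma 3 for the teacher. Fix $b\ge4$ with $c_1(b-2d)\ge\alpha+1$. Put $\eta=t^b$ and

$$G(x)=F(x)+\Delta(x)+\eta Zx .$$

By Lemma 5 and Markov's inequality, some matrix $Z$ satisfies $|Z|\le C$ and $\mathbb E\sigma_S^{-1/2}\le C\eta^{-1/2}$. The loss is then at most $Ct^{\alpha+4}$.

For $u\le\eta^2$, Markov's inequality gives $\gamma(\sigma_S<u)\le C(u/\eta)^{1/2}\le Cu^{1/4}$. For $\eta^2<u\le1$, we have $\{\sigma_S<u\}\subset\{\sigma<u+Ct\}$ and $t<u^{1/(2b)}$. Hence $\gamma(\sigma_S<u)\le Cu^{\alpha/(2b)}$. So (C1) holds uniformly in $t$.

Let $E=G(\bigcup_i\mathcal B_i)$. Each $G(\mathcal B_i)$ has bounded diameter and lies in a slab of thickness $C\eta$. There are at most $Ct^{-2d}$ balls, so $|E|\le Ct^{b-2d}$. Lemma 3 gives $q(E)\le Ct^{\alpha+1}$, whereas $p(E)\ge a_t\ge ct^\alpha$. For small $t$, it follows that

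$$D_2\ge\big(\sqrt{p(E)}-\sqrt{q(E)}\big)^2\ge ct^\alpha,$$

$$\mathrm{KL}\ge p(E)\Big(\log\frac{p(E)}{q(E)}-1\Big)\ge ct^\alpha\log(1/t).$$

Take $t=(\ell/C)^{1/(\alpha+4)}$. ∎

### A.6 Proof of Theorem 6

The environment stores all observations and executed actions in its state, so any event of this record can serve as success. In both constructions below, the steps are independent and identically distributed. It suffices to bound the total variation between the two product laws from below.

**The perturbation.** Let $\varphi:\mathbb R\to[0,1]$ be smooth and 1-periodic. Within $[0,1]$, let it equal one on $[1/3,1/2]$ and vanish outside $[1/4,3/4]$. For $a=1/n$, with $n$ a positive integer, put

$$g(y)=\tfrac16a^2t^2\,\varphi\big(y/(at^2)\big).$$

Then $|g'|\le C$ and $|g''|\le C/t^2$. Adding $N\Pi^\top g\circ f$ to the last velocity respects Assumption 2, provided it is used only where $|\nabla f|\le Ct$.

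Divide the line into cells at the multiples of $at^2$. The map $y\mapsto y+g(y)$ preserves each cell and moves no point to the left. In each cell, it carries an interval of length $a^2t^2/6$ from the left half to the right half.

**A teacher for any $\alpha$.** Let $d=m=1$. At each step, both policies see a fresh variable $o\in(0,1]$ with $\Pr(o<t)=t^\alpha$. The teacher acts only in the last Euler step, with $F(x)=ox$. Thus $\beta(t)\le t^\alpha$.

The student applies $g$ on the event $\mathcal A=\{t/2<o\le t\}$. Given such an $o$, the teacher's density is at least $c/t$ on $[0,t]$. This interval contains at least $1/(2at)$ cells. The probability of the union of the left halves therefore falls by at least $ca$.

**An open set of teachers for $\alpha=k+1$.** Let $m=1$, and start from a teacher that acts only in the last step, with $F(x)=\sqrt{1+|x|^2}$. After small affine perturbations of the velocities, $F$ is still convex with a unique nondegenerate minimum. It therefore has order $d=\alpha$.

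Measure outputs from the minimum value, and let $\mathcal A$ be the event that the output lies in $[t^2,2t^2)$. This interval consists of $n$ cells, and the student applies $g$ only there. For small $t$, its preimage lies at distance $\asymp t$ from the minimizer. There the gradient and the radial derivative are both $\asymp t$.

Polar coordinates show that $q$ has density $\asymp t^{d-2}$ on this interval. Given $\mathcal A$, the probability of the left halves again falls by at least $ca$.

**The tests.** Both constructions work for all $t$ up to some constant $t_*\in(0,1]$. In both, $\mathcal A$ has the same probability $\asymp t^\alpha$ under the two policies, and $\bar\ell\le Ca^4t^{\alpha+4}$. We can thus ensure $\bar\ell\le\ell$ with

$$a\asymp\min\{1,(\ell/t^{\alpha+4})^{1/4}\}.$$

Inspecting the first step at which $\mathcal A$ occurs gives

$$\mathrm{TV}(P,Q)\ge ca\min(1,Mt^\alpha).$$

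The choices $t=t_*\ell^{1/(\alpha+4)}$ and $t=t_*M^{-1/\alpha}$ give the first two rates.

For the third, take $t=t_*$, so that the one-step total variation is at least $c\ell^{1/4}$. Then apply the inequality

$$\mathrm{TV}(\mu^{\otimes M},\nu^{\otimes M})\ge c\min\{1,\sqrt M\,\mathrm{TV}(\mu,\nu)\},$$

which holds for all probability measures with a universal constant [13]. ∎

## Appendix B. Limitations

**Constants.** The factor $\Gamma$ can be exponential in $L$, and $L'$ can grow with the dimension. The constants in Theorem 2(b) and Theorem 4 depend on the dimension explicitly. The results determine rates and do not give numerical certificates for current networks.

**Genericity.** Theorem 4 concerns almost every affine perturbation. It does not show that training avoids the exceptional set.

**Scope of sharpness.** Theorem 5(ii) and (iii) assume that only the last step is large. We do not claim that the two boundary logarithms in Theorem 3 are necessary.

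**The loss.** As in [1], $\ell$ includes the part of the teacher's velocity that the delayed student cannot predict. The average $\bar\ell$ is taken over the student's rollouts, and a fixed training buffer needs a separate coverage argument.
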